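# Computing the Distribution Function of a Conditional Expectation via Monte Carlo: Optimal Rates from Sequential Tests

Claude

*Autonomous unpublished manuscript*

We determine how much sampling any adaptive procedure needs in order to compute $\mathbb{P}(\mathbb{E}(X|Z)\le x)$ with root mean square error $\varepsilon$. Cost is the expected number of inner draws. The conditional laws of different outcomes are modeled as independent, with a distribution known up to a bounded reweighting. Beyond finite conditional means, nothing is assumed about tails, smoothness, or separation from $x$.

Let $C(q)$ be the least cost of deciding, with error probability $q$, on which side of $x$ one conditional mean lies. When outcomes are sampled and do not recur, the optimal cost is $\varepsilon^{-2}\sup_{q\ge\varepsilon}qC(q)$, up to a factor of order $\log^2(1/\varepsilon)$ and a constant rescaling of $\varepsilon$. A multilevel estimator attains this. In the same setting, the canonical rate is attainable if and only if some single-outcome estimator is conditionally unbiased with finite variance and finite expected cost. The best work–variance product is then the exact efficiency constant as the reweighting shrinks. We also give a formula, with the same logarithmic precision, for discrete $Z$ with known mass function.

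Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Nested simulation, multilevel Monte Carlo, lower bounds, unbiased estimation

## 1. INTRODUCTION

Suppose that we can simulate a real random variable $X$ conditionally on a random element $Z$, and that we want to compute

$$\alpha=\mathbb{P}(\mathbb{E}(X|Z)\le x). \tag{1}$$

The probability of a large portfolio loss has this form. So does the probability that a design meets its target when its inputs are uncertain. This article asks what the best possible convergence rate is for a given model, and which feature of the model determines it.

Lee and Glynn [2003] studied (1) for discrete $Z$, assuming light tails and large deviations rates bounded away from zero. With budget $c$, they obtained an error of order $(\log c/c)^{1/2}$ when $Z$ is sampled. They obtained an exponentially small error when $Z$ has finite range and known mass function. They left open what happens under heavy tails, or when the large deviations rates accumulate at zero.

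Later work improved the algorithms, mostly for continuous $Z$. Under density and moment conditions, the cost of root mean square error $\varepsilon$ fell from $\varepsilon^{-3}$ [Gordy and Juneja 2010] to nearly $\varepsilon^{-5/2}$ [Broadie et al. 2011]. Adaptive multilevel methods reduced it to $\varepsilon^{-2}\log^2(1/\varepsilon)$ [Giles and Haji-Ali 2019]; see also Haji-Ali et al. [2022].

The lower bounds known to us concern particular families. Lee and Valiant [2021] settled the case of coins whose biases are separated from the threshold. They also showed that treating coins independently is optimal, up to a constant, when two populations are known and only their mixing weight is not. Nguyen [2026] obtained matching bounds for particular convex functionals.

We give one answer for all conditional laws with finite mean. The law attached to an outcome is called its *type*. Types are hidden and independent, and their distribution is known up to a factor between $1-r$ and $1+r$. Let $C(q)$ be the least expected number of draws needed to classify one random outcome with error probability $q$. Let $c_r(\varepsilon)$ be the least worst-case expected number of draws needed to estimate $\alpha$, when outcomes are sampled and do not recur. For $0<\varepsilon<1$, we prove that

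$$\frac1{64}\sup_{q\ge144\varepsilon}qC(q)\;\le\;\varepsilon^2c_{1/2}(\varepsilon)\;\le\;18\,\lceil\log_2(1/\varepsilon)\rceil^2\sup_{q\ge\varepsilon/2}qC(q). \tag{2}$$

The lower bound covers procedures that interleave outcomes arbitrarily. Thus the optimal rate of a nested simulation can be read off from a sequential test on a single outcome.

The upper bounds use established ideas: multilevel differences [Giles 2008], a random level [Rhee and Glynn 2015], and sequential inner sampling within levels [Giles and Haji-Ali 2019]. Our contribution is the converse. From an arbitrary accurate procedure, we extract a cheap single-outcome estimator whose conditional bias is small in absolute value on average over types.

The extraction combines the variational principle of Ekeland [1974] with a projection in the manner of Hájek [1968]. It also uses Lee and Valiant's device of simulating all outcomes but one. For fixed sampling designs, related results are due to Donoho and Liu [1991] and Polyanskiy and Wu [2019] on linear functionals, and to van der Vaart [1991] on root-$n$ estimability.

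Section 2 proves the extraction result and treats a known mass function. Section 3 treats sampled outcomes, characterizes the canonical rate, and extends the theory to other bounded functionals. Section 4 works out examples, including heavy tails and vanishing gaps, and Section 5 lists what remains open.

## 2. ESTIMATION METHODOLOGY WITH KNOWN MASS FUNCTION

Let $Z$ have finite or countable range $S$ and known masses $p(z)>0$. Let $\Theta$ be a standard Borel space, and let $(P_\theta:\theta\in\Theta)$ be a measurable family of laws on $\mathbb{R}$ with finite means $\mu(\theta)$. Outcome $z$ has a hidden type $\theta_z$, and $P_{\theta_z}$ is the law of $X$ given $Z=z$. With $f(\theta)=I(\mu(\theta)\le x)$, we have

$$\alpha=\sum_zp(z)f(\theta_z).$$

A *procedure* repeatedly selects an outcome $z$ and receives a fresh draw from $P_{\theta_z}$. Its selections, its stopping time and its output $\hat\alpha\in[0,1]$ may depend on everything seen so far and on independent randomization. Its *cost* is the expected number of draws.

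The types are independent, with $\theta_z\sim\nu_z$. The simulationist knows reference laws $\pi_z$, and knows that each $\nu_z$ belongs to

$$\mathcal N_r(\pi_z)=\{\text{probability laws }\nu:(1-r)\pi_z\le\nu\le(1+r)\pi_z\},\qquad 0<r<1.$$

Cost and mean square error (MSE) are averaged over the types. Let $c^*(\varepsilon)$ be the infimum of those $c$ for which some procedure has cost at most $c$ and MSE at most $\varepsilon^2$ for all choices $\nu_z\in\mathcal N_{1/2}(\pi_z)$.

A *rule* is a randomized sequential method for one outcome. It makes $N\ge0$ draws and returns a real number $Y$, with $\mathbb{E}N<\infty$ and $\mathbb{E}Y^2<\infty$. When the type $\theta$ follows the reference law, we define its cost, error and bias by

$$k=\mathbb{E}N,\qquad v=\mathbb{E}(Y-f(\theta))^2,\qquad b=\mathbb{E}\,\big|\mathbb{E}(Y|\theta)-f(\theta)\big|.$$

Biases of opposite sign do not cancel in $b$. Our first result converts any procedure into a collection of rules.

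**PROPOSITION 2.1.** *Let $S$ be finite, let $\sum_zp(z)\le1$, and let $f:\Theta\to[0,1]$ be any measurable function. Suppose that a procedure has cost at most $c$ and MSE at most $\varepsilon^2$ for all $\nu_z\in\mathcal N_r(\pi_z)$. Then there are rules, one for each $z$, such that*

$$\sum_zk_z\le\frac c{1-r/2},\qquad\sum_zp(z)^2v_z\le\frac{\varepsilon^2}{1-r/2},\qquad\sum_zp(z)b_z\le\frac{8\varepsilon}r.$$

PROOF. Write $e=\hat\alpha-\alpha$.

*Choice of a law.* Consider the Banach space of tuples $h=(h_z)$ with $h_z\in L^\infty(\pi_z)$ and $\int h_z\,d\pi_z=0$, normed by $\|h\|=\max_z\|h_z\|_\infty$. For $\|h\|\le r$, the mean of $e$ under $\nu_z=(1+h_z)\pi_z$ is

$$B(h)=\int\mathbb{E}\big(e\,\big|\,(\theta_z)_{z\in S}\big)\prod_z(1+h_z(\theta_z))\,\pi_z(d\theta_z).$$

This is a continuous polynomial in $h$, and $|B(h)|\le\varepsilon$.

Ekeland's principle states the following. If $B$ is continuous and bounded below on a complete metric space, $B(h_0)\le\inf B+\delta$, and $\lambda>0$, then some $h$ with $d(h,h_0)\le\lambda$ satisfies $B(h')\ge B(h)-(\delta/\lambda)d(h,h')$ for all $h'$.

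Apply it on the closed ball of radius $r$, with $h_0=0$, $\delta=2\varepsilon$ and $\lambda=r/2$. The resulting $h$ has $\|h\|\le r/2$ and is therefore interior. Hence the derivative of $B$ at $h$ has norm at most $4\varepsilon/r$.

Fix $\nu_z=(1+h_z)\pi_z$, and take expectations under these laws. Put $g_z(\theta)=\mathbb{E}(e|\theta_z=\theta)$ and $\bar g_z=g_z-\int g_z\,d\pi_z$. The derivative of $B$ in direction $u$ is $\sum_z\int u_z\bar g_z\,d\pi_z$. Choose $u_z=\operatorname{sgn}\bar g_z-\int\operatorname{sgn}\bar g_z\,d\pi_z$. Since $\|u\|\le2$,

$$\sum_z\int|\bar g_z|\,d\pi_z\le8\varepsilon/r. \tag{3}$$

*Projection.* Let $\mathcal F$ be generated by the randomization and all draws made before stopping. The types are conditionally independent given $\mathcal F$. Indeed, they are independent initially, each selection is a function of the past, and a draw from outcome $z$ updates only the $z$th factor of the posterior. The product form therefore holds at every time, and hence at the almost surely finite stopping time.

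Let $\mathcal L_z$ be the space of square integrable functions of $\theta_z$ with mean zero. Let $\mathcal H_z$ be the $L^2$ closure of $\{\mathbb{E}(U|\mathcal F):U\in\mathcal L_z\}$. For $U\in\mathcal L_z$ and $U'\in\mathcal L_{z'}$ with $z\ne z'$, conditional independence gives

$$\mathbb{E}[U\,\mathbb{E}(U'|\mathcal F)]=\mathbb{E}[\mathbb{E}(U|\mathcal F)\,\mathbb{E}(U'|\mathcal F)]=\mathbb{E}[UU']=0.$$

Thus the spaces $\mathcal L_z+\mathcal H_z$ are mutually orthogonal, and they are orthogonal to constants.

Let $A_z$ be the orthogonal projection of $\hat\alpha$ on $\mathcal H_z$, and set

$$e_z=A_z-p(z)\big(f(\theta_z)-\mathbb{E}f(\theta_z)\big)\in\mathcal L_z+\mathcal H_z.$$

The remainder $e-\sum_ze_z=\hat\alpha-\sum_zA_z-\mathbb{E}\alpha$ is orthogonal to every $\mathcal H_z$. Being $\mathcal F$-measurable, it is also orthogonal to every $\mathcal L_z$. Pythagoras' theorem, and the orthogonality of $e-e_z$ to $\mathcal L_z$, give

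$$\sum_z\mathbb{E}e_z^2\le\mathbb{E}e^2\le\varepsilon^2,\qquad\mathbb{E}(e_z|\theta_z)=g_z(\theta_z)-\mathbb{E}e. \tag{4}$$

*The rules.* The rule for $z$ runs the whole procedure, but makes real draws only for $z$. For each $z'\ne z$, it generates a type from $\nu_{z'}$, together with the corresponding draws, as part of its internal randomization. It returns $Y_z=A_z/p(z)+a_z$, where the constant $a_z$ makes $Y_z-f(\theta_z)$ have mean zero when $\theta_z\sim\pi_z$.

Given $\theta_z$, this run has the conditional law studied above. By (4), its conditional bias is $\bar g_z/p(z)$, so (3) is the third claim. Moreover, $p(z)^2v_z$ is the variance of $e_z$ when $\theta_z\sim\pi_z$. Since $\pi_z\le\nu_z/(1-r/2)$, this variance is at most $\mathbb{E}e_z^2/(1-r/2)$, and (4) gives the second claim. The same comparison, applied to the number of draws from $z$, gives the first. □

A *test* is a rule with values in $\{0,1\}$. For a test, both $v$ and $b$ equal the error probability. Let $C_z(q)$ be the infimum of the costs of tests with error probability at most $q$ under $\pi_z$. This function is nonincreasing and vanishes for $q\ge1/2$. Define

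$$G_z(v,b)=\frac1v\sup_{b\le q\le v}qC_z(q),\qquad0<b\le v,$$

$$\Psi(\varepsilon)=\inf\Big\{\sum_zG_z(v_z,b_z):\ 0<b_z\le v_z,\ \sum_zp(z)^2v_z\le\varepsilon^2,\ \sum_zp(z)b_z\le\varepsilon\Big\}.$$

With $b_z=v_z$, the objective is $\sum_zC_z(v_z)$. This is an allocation problem of the kind solved in Lee and Glynn [2003, Theorem 3.1]. Large values of $v_z$ correspond to outcomes that are visited only with small probability.

**THEOREM 2.2.** *In the model above, for $0<\varepsilon<1$ and $L=\lceil\log_2(4/\varepsilon)\rceil$,*

$$\tfrac13\,\Psi(130\varepsilon)\le c^*(\varepsilon)\le11L^2\,\Psi(\varepsilon/4).$$

*If $S$ is finite and $\varepsilon\le\min_zp(z)^2$, the factor $L^2$ may be omitted.*

PROOF. We begin with the lower bound. Given a rule, average $R$ independent runs on the same outcome and round the result to $\{0,1\}$. An error requires either a conditional bias of size at least $1/4$ or a fluctuation of size at least $1/4$. Markov's and Chebyshev's inequalities give the first bound below, and rounding a single run gives the second:

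$$C_z(4b+16v/R)\le Rk,\qquad C_z(4v)\le k. \tag{5}$$

Take a procedure as in the definition of $c^*(\varepsilon)$, with cost at most $c$. Choose a finite set $S'$ whose complement has mass at most $\delta$. If the outcomes outside $S'$ are simulated internally, the procedure estimates $\sum_{z\in S'}p(z)f(\theta_z)$ with root MSE at most $\varepsilon+\delta$.

Apply Proposition 2.1 on $S'$ with $r=1/2$, and use the rule $Y=0$ outside $S'$. Increase each $v_z$ and $b_z$ by $\delta$, which makes them positive and preserves (5). As $\delta\to0$,

$$\sum_zk_z\le\tfrac43c,\qquad\sum_zp(z)^2v_z\le\tfrac43\varepsilon^2+o(1),\qquad\sum_zp(z)b_z\le16\varepsilon+o(1).$$

For small $\delta$, the values $v_z'=32v_z$ and $b_z'=\min(8b_z,v_z')$ are feasible for $\Psi(130\varepsilon)$. By (5), $C_z(v_z')\le k_z$. If $b_z'\le q<v_z'$, then $q\ge8b_z$, and $R=\lceil v_z'/q\rceil$ in (5) gives $C_z(q)\le2k_zv_z'/q$. Hence $G_z(v_z',b_z')\le2k_z$, and $\Psi(130\varepsilon)\le8c/3$.

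For the upper bound, put $\varepsilon'=\varepsilon/4$ and take values feasible for $\Psi(\varepsilon')$ with finite objective. Replace $b_z$ by $\min(v_z,\max(b_z,\varepsilon'))$. The objective does not increase, and now $\sum_zp(z)b_z\le2\varepsilon'$.

Fix $z$, drop it from the notation, and take any $G'>G(v,b)$. Let $q_0=\min(v,1)$. If $b\ge q_0$, put $J=0$. Otherwise put $J=\lceil\log_2(q_0/b)\rceil\le L$ and $q_j=\max(2^{-j}q_0,b)$ for $1\le j\le J$.

Choose tests $T_j$ with error at most $q_j$ and cost at most $G'v/q_j$. When $v\ge1$, take $T_0=0$, so that $T_0$ always costs at most $G'$. Return

$$Y=T_0+\sum_{j=1}^J\frac1{\lambda_j}\sum_{i=1}^{M_j}D_{j,i},\qquad\lambda_j=\frac{3Jq_j}v.$$

Here the $M_j$ are independent Poisson variables with means $\lambda_j$, and the $D_{j,i}$ are independent runs of $T_j-T_{j-1}$ on the given outcome.

Since $\mathbb{E}(Y|\theta)=\mathbb{E}(T_J|\theta)$, both the mean absolute and the mean squared conditional bias are at most $b$. Since $\mathbb{E}D_{j,i}^2\le q_j+q_{j-1}\le3q_j$, the mean conditional variance is at most $q_0+\sum_j3q_j/\lambda_j\le2v$. Thus $Y$ has error at most $3v$, bias at most $b$, and cost at most $(1+6J^2)G'$.

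Run these rules independently, form the $L^2$-convergent sum $\sum_zp(z)Y_z$, and project it on $[0,1]$. Because $\nu_z\le\frac32\pi_z$, the MSE is at most $\frac92\varepsilon'^2+(3\varepsilon')^2\le\varepsilon^2$. The cost is at most $\frac32(1+6L^2)\sum_zG_z'$. Taking infima proves the upper bound.

Finally, if $\varepsilon\le\min_zp(z)^2$, then every $v_z\le\varepsilon'$. In that case $b_z=v_z$ and $J=0$. □

## 3. ESTIMATION METHODOLOGY WITH SAMPLED OUTCOMES

We now suppose that the simulationist can open any number of new outcomes, whose hidden types are independent with common law $\nu\in\mathcal N_r(\pi)$. Any opened outcome may be revisited, and only inner draws are observed and charged. This describes a conditioning space so large that sampled values do not recur. The target is the number $\alpha=\int f\,d\nu$.

Let $c_r(\varepsilon)$ be the infimum of those $c$ for which some procedure has cost at most $c$ and MSE at most $\varepsilon^2$ for every $\nu\in\mathcal N_r(\pi)$. Some uncertainty about $\nu$ is necessary, since otherwise $\alpha$ is known. A lower bound on $c_r$ applies to every class of laws containing $\mathcal N_r(\pi)$.

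Rules, tests and the curve $C(q)$ are evaluated under $\pi$. For $b\ge0$, set

$$W(b)=\inf\{\mathbb{E}N\cdot\operatorname{Var}Y:\text{ rules with bias at most }b\},$$

with $\inf\emptyset=\infty$. This product is the usual measure of efficiency for independent replications [Glynn and Whitt 1992]. The next theorem shows that it governs all procedures.

**THEOREM 3.1.** *For any measurable $f:\Theta\to[0,1]$, any $0<r<1$, and any $\varepsilon>0$,*

$$(1-r)\,W(9\varepsilon/r)\le\varepsilon^2c_r(\varepsilon)\le\frac{1+r}{1-r}\,W(\varepsilon).$$

PROOF. For the upper bound, take a rule with cost $k$, mean $m$, variance $V$ and bias at most $\varepsilon$. Apply it to $M$ new outcomes, where $M$ is Poisson with mean $\lambda=V/((1-r)\varepsilon^2)$. Return the projection on $[0,1]$ of

$$\int f\,d\pi+\frac1\lambda\sum_{i=1}^M(Y_i-m).$$

Here and below, such a sum is omitted when $V=0$.

Before projection, the bias under $\nu$ is $\int(\mathbb{E}(Y|\theta)-f(\theta))\,(\nu-\pi)(d\theta)$, which has size at most $r\varepsilon$. The variance is at most $(1+r)V/\lambda=(1-r^2)\varepsilon^2$. The cost is at most $(1+r)\lambda k$, as required.

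For the lower bound, take a procedure with cost at most $c$ and MSE at most $\varepsilon^2$ on $\mathcal N_r(\pi)$. Run it in the model of Section 2, with $K$ equally likely outcomes and $\pi_z=\pi$. Whenever it first draws from a new outcome, select $z$ uniformly. If that $z$ was selected before, abort and return zero.

Couple this with a run in which a repeated $z$ instead receives a fresh type from $\nu_z$. In the latter run the types are independent with law $\bar\nu=K^{-1}\sum_z\nu_z\in\mathcal N_r(\pi)$. The runs agree until an abort, which has probability at most $c/n+n^2/K$ for every integer $n\ge1$.

The average $K^{-1}\sum_zf(\theta_z)$ has mean $\int f\,d\bar\nu$ and variance at most $1/K$. Hence the new procedure has cost at most $c$ and, uniformly in $(\nu_z)$, root MSE at most some $\varepsilon_K$ with $\varepsilon_K\to\varepsilon$.

Apply Proposition 2.1, and choose one of its $K$ rules uniformly at random. The resulting rule has

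$$k\le\frac c{K(1-r/2)},\qquad v\le\frac{K\varepsilon_K^2}{1-r/2},\qquad b\le\frac{8\varepsilon_K}r.$$

Since $\operatorname{Var}Y\le(\sqrt v+1/2)^2$, letting $K\to\infty$ gives

$$W(9\varepsilon/r)\le\frac{c\varepsilon^2}{(1-r/2)^2}\le\frac{c\varepsilon^2}{1-r}.\qquad\square$$

We next express $W$ through $C$. The relevant rule is a single-term randomized multilevel estimator.

**Algorithm 3.1**

Step 0. *Initialization.* Input tests $T_1,\dots,T_J$, where $T_j$ has error at most $2^{-j}$ and cost at most $k_j$, with $0<k_1\le\dots\le k_J$. Set $T_0=0$.

Step 1. *Select a level.* Draw $j$ with probability $w_j$ proportional to $(2^{-j}/k_j)^{1/2}$.

Step 2. *Run two tests.* Apply $T_j$ and $T_{j-1}$ to the same outcome, using fresh draws for each.

Step 3. *Form the estimate.* Return $Y=(T_j-T_{j-1})/w_j$.

**THEOREM 3.2.** *Let $f(\theta)=I(\mu(\theta)\le x)$. For $0<b<1$ and $J=\lceil\log_2(1/b)\rceil$,*

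$$\frac1{32}\sup_{q\ge8b}qC(q)\le W(b)\le6\Big(\sum_{j=1}^J\sqrt{2^{-j}C(2^{-j})}\Big)^2. \tag{6}$$

*Consequently (2) holds. If $C(q)=q^{-\gamma+o(1)}$ as $q\to0$, with $0\le\gamma<\infty$, then for each $r\in(0,1)$,*

$$c_r(\varepsilon)=\varepsilon^{-\max(2,\,1+\gamma)+o(1)}.$$

*The exact order is $\varepsilon^{-2}$ if $\gamma<1$. It is $\varepsilon^{-1-\gamma}$ if $\gamma>1$ and $C(q)$ has exact order $q^{-\gamma}$.*

PROOF. Take a rule with cost $k$, mean $m$, variance $V$ and bias at most $b$. Run it $M$ times on the *same* outcome, where $M$ is Poisson with mean $\lambda$, and put

$$\bar Y=m+\frac1\lambda\sum_{i=1}^M(Y_i-m). \tag{7}$$

This rule has cost $\lambda k$, the same conditional mean as $Y$, and mean conditional variance $V/\lambda$. As in (5), rounding $\bar Y$ gives a test with error at most $4b+16V/\lambda$. For $q\ge8b$, the choice $\lambda=32V/q$ yields $qC(q)\le32kV$. This proves the lower bound.

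For the upper bound, use Algorithm 3.1 with $k_j=C(2^{-j})+\delta$. Its conditional mean is that of $T_J$, so its bias is at most $b$. Also,

$$\mathbb{E}N\cdot\mathbb{E}Y^2\le\Big(\sum_j2w_jk_j\Big)\Big(\sum_j\frac{3\cdot2^{-j}}{w_j}\Big)=6\Big(\sum_j\sqrt{2^{-j}k_j}\Big)^2.$$

Let $\delta\to0$ to obtain (6).

Combining (6) with Theorem 3.1 at $r=1/2$ gives (2). For the rates, evaluate the left side of (6) at $q=8b$ and at a fixed $q$ with $C(q)>0$, and bound the right side by a geometric sum. □

When $\gamma=1$, (6) need not decide whether the canonical rate is attainable. The following criterion covers every case. Call a rule *unbiased* if $\mathbb{E}(Y|\theta)=f(\theta)$ for $\pi$-almost every $\theta$.

**THEOREM 3.3.** *Let $f:\Theta\to[0,1]$ be measurable and $0<r<1$. Then $c_r(\varepsilon)=O(\varepsilon^{-2})$ if and only if there is an unbiased rule with finite cost and variance. Moreover,*

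$$\lim_{r\to0}\liminf_{\varepsilon\to0}\varepsilon^2c_r(\varepsilon)=\lim_{r\to0}\limsup_{\varepsilon\to0}\varepsilon^2c_r(\varepsilon)=W(0).$$

PROOF. Lemma 1 in the Appendix shows that $W(b)\uparrow W(0)$ as $b\downarrow0$. By Theorem 3.1, all limit points of $\varepsilon^2c_r(\varepsilon)$ therefore lie between $(1-r)W(0)$ and $(1+r)W(0)/(1-r)$. Both claims follow. □

Thus, whenever the canonical rate is attainable, independent replications of an unbiased rule attain it. Neither accepting bias nor coordinating the outcomes improves the limiting constant.

We close this section by extending Theorem 3.2 to any measurable $f:\Theta\to[0,1]$. This includes $\mathbb{E}\,g(\mathbb{E}(X|Z))$ for bounded $g$, after rescaling. Fix $0<b<1$ and put $\ell_q(u)=\min(u^2/q,|u|/b)$. Let $C(q,b)$ be the infimum of the costs of rules with $\mathbb{E}\,\ell_q(Y-f(\theta))\le1$, and set

$$\Lambda(b)=\sup_{b^2\le q\le1}qC(q,b).$$

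**THEOREM 3.4.** *For measurable $f:\Theta\to[0,1]$, $0<b<1$ and $J=\lceil2\log_2(1/b)\rceil$,*

$$\Lambda(b)\le8W(b/8),\qquad W(14Jb)\le24J^2\Lambda(b).$$

PROOF. The loss $\ell_q$ increases with $|u|$ and satisfies $\ell_q(2u)\le4\ell_q(u)$. Hence $\ell_q(u+u')\le4\ell_q(u)+4\ell_q(u')$.

Apply (7), with $\lambda=8V/q$, to a rule of bias at most $b/8$. Splitting the error into fluctuation and conditional bias gives

$$\mathbb{E}\,\ell_q(\bar Y-f(\theta))\le\frac{4V}{\lambda q}+\frac12=1.$$

Thus $qC(q,b)\le8kV$, which proves the first claim.

For the second, take $\Lambda'>\Lambda(b)$ and $q_j=\max(2^{-j},b^2)$. Let $Y_0=0$. For $1\le j\le J$, choose $Y_j$ with cost at most $\Lambda'/q_j$ and $\mathbb{E}\,\ell_{q_j}(Y_j-f(\theta))\le1$. The last inequality also holds for $j=0$.

Since $\ell_{q_j}\le2\ell_{q_{j-1}}$, the difference $D_j=Y_j-Y_{j-1}$ has $\mathbb{E}\,\ell_{q_j}(D_j)\le12$. Its truncation $\tilde D_j=D_jI(|D_j|\le q_j/b)$ therefore satisfies

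$$\mathbb{E}\tilde D_j^2\le12q_j,\qquad\mathbb{E}|D_j-\tilde D_j|\le12b.$$

Also $q_J=b^2$ and $|u|\le b(1+\ell_{b^2}(u))$, so $\mathbb{E}|Y_J-f(\theta)|\le2b$.

Select $j$ with probability $w_j$ proportional to $q_j$, and return $\tilde D_j/w_j$. This rule has bias at most $12Jb+2b\le14Jb$. Its cost times its second moment is at most $(2J\Lambda')(12J)$. □

## 4. EXAMPLES

*Example 4.1 (separated outcomes).* Under assumptions A1–A6 of Lee and Glynn [2003], the large deviations rates are bounded below by some $\eta^*>0$. Chernoff's bound for the sample mean gives $C(q)\le\lceil\log(1/q)/\eta^*\rceil$. The sum in (6) stays bounded, so $c_r(\varepsilon)=O(\varepsilon^{-2})$. The logarithm in their rate is thus removable, as Lee and Valiant [2021] found for coins.

The same conclusion holds for every finite $\Theta$, whatever the tails. Types with different means have Hellinger affinity less than one, so maximum likelihood classification has exponentially small error.

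Suppose there are just two types, one on each side of $x$. Let $\alpha_0=\int f\,d\pi\in(0,1)$, and let $\Pi_N$ be the posterior probability that $f(\theta)=1$ at a randomized stopping time $N$. An unbiased rule has $\operatorname{Cov}(Y,\Pi_N)=\alpha_0(1-\alpha_0)$. The Cauchy–Schwarz inequality, with equality for $Y$ affine in $\Pi_N$, gives the constant in Theorem 3.3:

$$W(0)=\alpha_0^2(1-\alpha_0)^2\inf_{N:\,\operatorname{Var}\Pi_N>0}\frac{\mathbb{E}N}{\operatorname{Var}\Pi_N}.$$

*Example 4.2 (equally likely outcomes).* In Section 2, take $K$ outcomes of mass $1/K$ with a common reference law. Put

$$\Psi_K(\varepsilon)=\varepsilon^{-2}\sup\{qC(q):\min(\varepsilon,K\varepsilon^2)\le q\le K\varepsilon^2\}.$$

Then $\frac12\Psi_K(4\varepsilon)\le\Psi(\varepsilon)\le\Psi_K(\varepsilon)$. The upper bound follows by treating all outcomes alike. For the lower bound, Markov's inequality shows that at least half the outcomes in any feasible allocation have $v_z\le4K\varepsilon^2$ and $b_z\le4\varepsilon$. The claim follows because $G$ is nonincreasing in each argument.

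For $K\le1/\varepsilon$, the formula reduces to $KC(K\varepsilon^2)$, the cost of testing every outcome once. For $K\ge\varepsilon^{-2}$, it has the form in (2). It therefore connects the two regimes that Lee and Glynn treated separately.

In the remaining examples, $x=0$ and the types are pairs $(j,\sigma)$ with $j\ge1$ and $\sigma=\pm1$. For some $\beta>0$,

$$\pi(j,\sigma)=\tfrac12(2^\beta-1)2^{-\beta j},\qquad\mu(j,\sigma)=\sigma2^{-j}.$$

The conditional means thus accumulate at the threshold.

*Example 4.3 (additive noise).* Let $X=\sigma2^{-j}+\xi$, where $\xi$ is standard normal, or Student with more than one degree of freedom. We show that $\gamma=\max(2/\beta-1,0)$.

The log density of $\xi$ is even and has bounded second derivative. Hence the Kullback–Leibler divergence between types $(j,1)$ and $(j,-1)$ is $O(4^{-j})$. If $\pi(j,1)\ge4q$, a test with overall error $q$ errs with probability at most $1/4$ under each of these types.

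By Wald's [1947] bound, the expected sample size under $(j,1)$ times that divergence is then at least $\frac12\log3$. Taking $j=1$, and also the largest admissible $j$, bounds $C(q)$ below by a constant times $\max(1,q^{1-2/\beta})$ for small $q$.

Conversely, for some $\kappa>0$, the conditional mean of $\sigma\operatorname{sgn}X$ is at least $\kappa2^{-j}$. Let $n=\lceil\beta^{-1}\log_2(2/q)\rceil$. At stage $i=1,\dots,n$, average the signs of

$$m_i=\lceil8\kappa^{-2}4^i\log(4n/q)\rceil$$

fresh draws. Stop and decide by the sign of this average if its size exceeds $\kappa2^{-i-1}$. If no stage stops, decide arbitrarily.

By Hoeffding's inequality, except with probability $q/2$, every stage average differs from its mean by less than $\kappa2^{-i-1}$. On that event the test stops correctly by stage $j$ whenever $j\le n$. Its error is therefore at most $q/2+2^{-\beta n}\le q$.

Stage $i$ is reached with probability at most $2^{-\beta(i-1)}+q/2\le2\cdot2^{-\beta(i-1)}$. The cost is thus at most $2\sum_im_i2^{-\beta(i-1)}$, which matches the lower bound up to logarithms. By Theorem 3.2,

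$$c_r(\varepsilon)=\varepsilon^{-\max(2,\,2/\beta)+o(1)}$$

for normal and Student noise alike.

*Example 4.4 (rare jumps).* Let $a>\max(1,2\beta)$. Let $X=\sigma2^{(a-1)j}$ with probability $2^{-aj}$, and $X=0$ otherwise.

The first $m$ draws are all zero with probability $O(m^{-\beta/a})$. Waiting at most $m$ draws for a nonzero value therefore has error $O(m^{-\beta/a})$ and cost $O(m^{1-\beta/a})$. Hence $C(q)=O(q^{1-a/\beta})$.

For the reverse bound, couple types $(j,1)$ and $(j,-1)$ until the first nonzero draw. A test with error at most $1/4$ under both must see such a draw with probability at least $1/2$. Its expected sample size under $(j,1)$ is then at least $2^{aj-1}$. Choosing the largest $j$ with $\pi(j,1)\ge4q$ shows that $C(q)$ has exact order $q^{1-a/\beta}$. Thus $c_r(\varepsilon)$ has exact order $\varepsilon^{-a/\beta}$.

Here $\mathbb{P}(|X|>y)$ has order $y^{-(a+\beta)/(a-1)}$. With $\beta=1$ and $a=3$, the tail index is two and the cost has order $\varepsilon^{-3}$. Example 4.3, with $\beta=1$ and two degrees of freedom, has the same tail index and the same law of $\mathbb{E}(X|Z)$, but costs $\varepsilon^{-2+o(1)}$. The tail index and the distribution of the gaps therefore do not determine the optimal rate for a given model.

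## 5. CONCLUDING REMARKS

For independent types whose law is known up to a bounded reweighting, we have reduced the optimal cost of computing (1) to the cost of testing one outcome. The reduction needs no light tails and no gap at the threshold. It thus applies to the first two situations left open by Lee and Glynn [2003]. Three questions remain.

*Issue 1.* The bounds in terms of $C$ leave a factor of order $\log^2(1/\varepsilon)$. Theorem 3.1 has no such factor, but $W$ is harder to evaluate. We have not identified the models for which either side of (6) is sharp at $\gamma=1$.

*Issue 2.* Our upper bounds use tests suited to the reference law, and only draws are charged. We have not addressed learning those tests when the reference law is unknown, or the arithmetic needed to run them.

*Issue 3.* The lower bounds use independence across outcomes. They do not cover common random numbers, or regression methods that exploit a smooth dependence of the conditional law on $z$.

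## APPENDIX

**LEMMA 1.** *For measurable $f:\Theta\to[0,1]$, $\lim_{b\downarrow0}W(b)=W(0)$. If this value is finite, an unbiased rule attains it.*

PROOF. Call the limit $W_+$. Since $W_+\le W(0)$, we may assume that $W_+<\infty$. Choose rules whose biases tend to zero and whose work–variance products have upper limit at most $W_+$.

We first normalize each rule to have cost at most one. Let it have cost $k$, mean $m$ and variance $V$, and put $s=\mathbb{P}(N\ge1)\le k$. If $s=0$, replace $Y$ by $m$.

If $s>0$, note that $\{N\ge1\}$ depends only on the randomization. With probability $s/k$, run the rule conditioned on this event and return $m+k(Y-\mathbb{E}(Y|N\ge1))$. Otherwise return $m$. The new rule has the same conditional mean given $\theta$, cost one, and variance $sk\operatorname{Var}(Y|N\ge1)\le kV$.

The normalized rules therefore satisfy

$$\mathbb{E}N\le1,\qquad\limsup\mathbb{E}Y^2\le Q,\qquad\text{where }Q=W_++\Big(\int f\,d\pi\Big)^2.$$

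Let $\mathbf X=(X_1,X_2,\dots)$ be the full sequence of draws. For $t\ge0$, represent a rule by

$$a_t=\mathbb{P}(N=t\,|\,\mathbf X),\qquad y_t=\mathbb{E}(YI(N=t)\,|\,\mathbf X).$$

These are functions of $X_1,\dots,X_t$. They satisfy

$$\sum_ta_t=1,\quad\sum_tt\,\mathbb{E}a_t\le1,\quad\sum_t\mathbb{E}\frac{y_t^2}{a_t}\le\mathbb{E}Y^2,\quad\sum_t\mathbb{E}(y_t|\theta)=\mathbb{E}(Y|\theta).$$

We use the conventions $0/0=0$ and $y^2/0=\infty$ for $y\ne0$, which make $y^2/a$ convex and lower semicontinuous.

Since $0\le a_t\le1$, the representations are bounded in $L^2$ of the product of the law of $\mathbf X$ and counting measure. By weak compactness and Mazur's lemma, convex combinations of ever later terms converge in this space. Along a subsequence they converge almost everywhere. Denote the limit by $(a_t,y_t)$. Convexity and Fatou's lemma give

$$\sum_tt\,\mathbb{E}a_t\le1,\qquad\sum_t\mathbb{E}(y_t^2/a_t)\le Q.$$

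Uniformly over the combinations and their limit, $\sum_{t>T}\mathbb{E}a_t\le1/T$. The Cauchy–Schwarz inequality then gives $\sum_{t>T}\mathbb{E}|y_t|=O(T^{-1/2})$. We may therefore pass to the limit in the sums, obtaining $\sum_ta_t=1$ and $\sum_t\mathbb{E}(y_t|\theta)=f(\theta)$ almost surely.

Draw $U$ uniformly on $(0,1)$, stop at the first $N$ with $a_0+\dots+a_N\ge U$, and return $y_N/a_N$. This rule is unbiased, has cost at most one, and has second moment at most $Q$. Its variance is thus at most $W_+$. □
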